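# The Optimal Deadline Distribution for Delayed Data Offloading over a Markov Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** In delayed offloading, a terminal that loses Wi-Fi draws a deadline and pauses until Wi-Fi returns or the deadline expires. Previous analyses of this procedure take the deadline to be exponential. In this paper, we ask which distribution it should have. We assume Poisson arrivals, exponential file sizes, a two-state Markov channel, and i.i.d. deadlines drawn without observing the queue. We solve the model for an arbitrary deadline distribution, and prove that any deadline minimizing the mean delay at a given offloading efficiency takes at most two values, zero and one constant. A fixed deadline is optimal at every efficiency if and only if the cellular network is at least as fast as Wi-Fi. When Wi-Fi is faster, randomization strictly beats every sufficiently short positive fixed deadline, while fixed deadlines above an explicit length remain optimal. For some parameters, the exponential deadline incurs more than 2.55 times the optimal delay.

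## I. Introduction

Wi-Fi hotspots offer mobile users cheap bandwidth, but cover only part of a city. A user who is willing to wait for the next hotspot can raise the offloading efficiency, that is, the share of the traffic carried by Wi-Fi. The price is a longer delay, and a deadline is the usual means of controlling it.

Several kinds of deadlines have been studied. In [1] and [2], every file has its own timer and moves to the cellular network when the timer expires. In [3], Zhou, Ye and Lee considered terminals that use one interface at a time. Such a terminal draws one random deadline whenever it loses Wi-Fi, and suspends the whole queue. They analyzed this procedure as a three-state Markov modulated queue. Ref. [4] selected the mean deadline to maximize a utility function. Both [3] and [4] assume an exponential deadline. However, the terminal is free to choose this distribution, and to our knowledge the best choice has not been studied. The nearest question we know appears in [5], which optimizes the distribution of a job's maximal wait for a cheap cloud server when at most one job may wait.

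In this paper, we minimize the mean delay in the model of [3] over all deadline distributions with a given efficiency. Since determinism often minimizes queueing delay [6], one expects a fixed deadline to be the answer. This is only partly true:

1. Every optimal deadline equals a constant $T$ with some probability $p$, and zero otherwise.
2. If the cellular network is at least as fast as Wi-Fi, the fixed deadline ($p=1$) is the unique optimum at every attainable efficiency.
3. If Wi-Fi is faster, $p<1$ is necessary for all sufficiently small gains in efficiency. The fixed deadline is still the unique optimum once it exceeds an explicit length.

We use two classical ideas. The generating-function method follows the two-state analysis of Yechiali and Naor [7]. The reduction to two values is a sign-change argument from the theory of Tchebycheff systems [8], which Whitt [9] applied to the GI/M/1 queue. The main work is to decide when the value zero is actually used.

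Section II describes the model, and Section III solves it for a general deadline. Section IV determines the optimal distribution. Section V compares it with exponential and fixed deadlines, and Section VI concludes.

## II. Delayed Offloading with a General Deadline

### A. Offloading Procedure

The channel alternates between Wi-Fi periods and gaps without Wi-Fi. Their lengths are independent exponential variables with rates $a$ and $b$, respectively ($f_F$ and $f_C$ in [3]). The Wi-Fi available ratio is $R=b/(a+b)$, and Wi-Fi is lost $f=ab/(a+b)$ times per unit time. Files of exponential size arrive at an infinite buffer in a Poisson process of rate $\lambda$.

At the start of each gap, the terminal draws a deadline $X\in[0,\infty]$. The deadlines are i.i.d. and independent of the channel and the traffic. There are three service states:

- State 0: the deadline is running and nothing is sent.
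- State 1: the deadline has expired, the gap continues, and files are sent at the cellular rate $\mu_1>0$.
- State 2: files are sent at the Wi-Fi rate $\mu_2>0$.

We write $\eta$ for the offloading efficiency and $D$ for the mean delay, including service. The *$(p,T)$ deadline* equals $T$ with probability $p$ and zero otherwise.

### B. Three-state Service Process

Let $Y$ be the length of a gap, so that the pause lasts $V=\min(X,Y)$. Define
$$\Psi(s)=\int_0^\infty e^{-sx}P\{X>x\}\,dx. \tag{1}$$
Then $E[e^{-sX}]=1-s\Psi(s)$ for $s>0$, and
$$E[V]=\Psi(b),\qquad E[V^2]=2\int_0^\infty xe^{-bx}P\{X>x\}\,dx. \tag{2}$$
State 0 has probability $fE[V]$. Thus, the average transmission rate is
$$\hat\mu=(1-R)\mu_1+R\mu_2-\mu_1fE[V]. \tag{3}$$

We call a deadline *stable* if $\hat\mu>\lambda$. The queue lengths at successive losses of Wi-Fi form a Markov chain whose drift tends to $(\lambda-\hat\mu)/f$ for long queues. A stable deadline therefore yields a steady state, by Foster's criterion. Equation (5) below shows that the condition is also necessary. We assume that $X=0$ is stable, and consider only stable deadlines.

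## III. Analysis of Offloading Efficiency and Mean Delay

### A. Balance Equations

Let $p_{n,j}$ be the stationary probability of $n$ files and service state $j$, and let $G_j(z)=\sum_np_{n,j}z^n$. For $0<z\le1$, put $s=b+\lambda(1-z)$.

Wi-Fi is lost at rate $a$ whatever the queue length, and only arrivals occur during a pause. This gives (4a). A pause leads to state 1 when $X<Y$, and $E[e^{-\lambda(1-z)X};X<Y]=1-s\Psi(s)$. Rate balance in states 1 and 2 then gives (4b) and (4c):
$$G_0=a\Psi(s)G_2, \tag{4a}$$
$$sG_1=a\big(1-s\Psi(s)\big)G_2+\mu_1\tfrac{1-z}{z}(G_1-p_{0,1}), \tag{4b}$$
$$\big(a+\lambda(1-z)\big)G_2=b(G_0+G_1)+\mu_2\tfrac{1-z}{z}(G_2-p_{0,2}). \tag{4c}$$
Adding $s$ times (4a) to the other two equations, we obtain
$$(\mu_1-\lambda z)G_1+(\mu_2-\lambda z)G_2-\lambda zG_0=\mu_1p_{0,1}+\mu_2p_{0,2}=\hat\mu-\lambda, \tag{5}$$
where the last equality follows by letting $z\to1$.

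Put $\sigma(x)=ab\mu_1e^{-bx}P\{X>x\}$, and define
$$K(z)=\frac{(1-z)(\mu_1-\lambda z)}{z},\qquad S(z)=ab\mu_1\Psi(s)=\int_0^\infty e^{-\lambda(1-z)x}\sigma(x)\,dx,$$
$$\Phi(z)=\big(K(z)-b\big)(\mu_2-\lambda z)-a(\mu_1-\lambda z)+S(z). \tag{6}$$
Equation (4b) reads $(K-b)G_1=\mu_1p_{0,1}(1-z)/z-a(1-s\Psi)G_2$. We multiply (5) by $K-b$, eliminate $G_0$ and $G_1$, and use $s(\mu_1-\lambda z)-\lambda z(K-b)=b\mu_1$. The result is
$$\Phi(z)H(z)=I\big(K(z)-k\big), \tag{7}$$
where
$$H=\frac{G_2}{R},\qquad I=\frac{\mu_2p_{0,2}}{R}>0,\qquad k=\frac{b(\hat\mu-\lambda)}{\mu_2p_{0,2}}.$$
Note that $k\ge b$ by (5).

### B. Offloading Efficiency

The function $K$ is convex on $(0,1]$, with $K(0+)=\infty$ and $K(1)=0$. Hence $K(z)=k$ has exactly one root $\gamma$ in $(0,1)$. This root is simple and satisfies $\lambda\gamma<\mu_1$. Since $H>0$, (7) shows that $\gamma$ is also the only zero of $\Phi$ in $(0,1)$, and is a simple zero.

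Wi-Fi carries $\mu_2(R-p_{0,2})$ files per unit time. It follows that
$$\eta=\frac1\lambda\left[R\mu_2-\frac{b(\hat\mu-\lambda)}{K(\gamma)}\right]. \tag{8}$$
We also record that
$$I=\mu_2-\frac{\lambda\eta}{R},\qquad Ik=-\Phi(1)=(a+b)(\hat\mu-\lambda). \tag{9}$$

### C. Mean Delay

By (7), $H$ is differentiable at 1. Put $A=H'(1)/\lambda$. Differentiating (7) at $z=1$ and using (9), we have
$$IkA=a+b-\frac{(\mu_1-\lambda)(\eta-R)}{R}+\int_0^\infty x\sigma(x)\,dx. \tag{10}$$
Differentiating (4c) at $z=1$ shows that the mean queue length is $H'(1)+\lambda(\eta-R)/b$. Little's law gives $D=A+(\eta-R)/b$, that is,
$$D=\frac{\eta-R}{b}+\frac{1-(\mu_1-\lambda)(\eta-R)/b+\mu_1fE[V^2]/2}{\hat\mu-\lambda}. \tag{11}$$
We have thus solved the model.

**Theorem 1.** *For every stable deadline, $\Phi$ has a unique zero $\gamma$ in $(0,1)$, and $\eta$ and $D$ are given by (8) and (11).*

For $X=\infty$, (11) reduces to formula (18) of [3]. From now on we write
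$$y=\lambda(1-\gamma),\qquad g=H(\gamma)\in(0,1).$$

### D. Sensitivity to the Deadline

Consider the $(p,T)$ deadlines. Let $\xi$ have density proportional to $e^{-bx}$ on $[0,T]$. An increase of $p$ adds to the measure $\sigma(x)dx$ a positive multiple of the distribution of $\xi$. An infinitesimal increase of $T$ adds a point mass at $T$. We denote such first-order changes by $\dot\sigma$.

Since $\gamma$ is a simple zero, $\eta$ and $D$ are continuous in $(p,T)$, including at $T=\infty$. They are smooth in $p$ and in finite $T$.

By (7), $g\Phi'(\gamma)=IK'(\gamma)$. Differentiating $\Phi(\gamma)=0$ therefore gives $I\dot k=-g\int e^{-yx}\dot\sigma(dx)$. By (9), the change of $Ik$ is $-\int\dot\sigma(dx)$. Combining these relations,
$$\dot\eta=\frac{R}{\lambda k}\int(1-ge^{-yx})\,\dot\sigma(dx). \tag{12}$$
When $\dot\eta=0$, (10) gives
$$\dot D=\frac1{Ik}\int(A+x)\,\dot\sigma(dx). \tag{13}$$
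In particular, $\eta$ strictly increases with $p$ and with $T$ for $p,T>0$.

## IV. Optimal Deadline Distribution

### A. Reduction to Two Values

Take any stable deadline other than $X=0$ and $X=\infty$. Let $\rho(x)=P\{X>x\}$, and let $y$ belong to this deadline. We first find a $(p,T)$ deadline whose tail $\rho_*=p\mathbf 1_{[0,T)}$ satisfies
$$\int_0^\infty e^{-bx}(\rho-\rho_*)\,dx=0,\qquad\int_0^\infty e^{-(b+y)x}(\rho-\rho_*)\,dx=0. \tag{14}$$
The first condition gives $p=b\Psi(b)/(1-e^{-bT})$. This value is at most 1 on an interval $T\in[T_1,\infty]$, and equals 1 at $T_1$.

If $\rho-\rho_*$ changes sign only at a point $x_0$, the sign of the second integral is found by integrating against $e^{-bx}(e^{-yx}-e^{-yx_0})$. At $T=T_1$ the change is from negative to positive, so the second integral is nonpositive. At $T=\infty$ the function $\rho-\rho_*$ is nonincreasing, so it is nonnegative. By continuity, some $T$ satisfies (14).

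By the first condition, the two deadlines have the same $\hat\mu$. By the second, $\gamma$ is also a zero of the new $\Phi$. Theorem 1 shows that they have the same efficiency.

We next compare their delays. Since $\rho$ is nonincreasing, there is $x_1\in[0,T]$ such that $\rho-\rho_*$ is nonpositive on $(x_1,T)$ and nonnegative outside $[x_1,T]$. If $x_1=T$ or $T=\infty$, there is at most one sign change, and (14) forces $\rho=\rho_*$ almost everywhere.

Otherwise, choose $c_1,c_2$ so that $F(x)=x+c_1+c_2e^{-yx}$ vanishes at $x_1$ and $T$. Then $c_2>0$. Thus $F$ is strictly convex, negative between its zeros and positive outside them. By (14),
$$\int_0^\infty xe^{-bx}(\rho-\rho_*)\,dx=\int_0^\infty F(x)e^{-bx}(\rho-\rho_*)\,dx>0$$
unless $\rho=\rho_*$ almost everywhere. By (2) and (11), the $(p,T)$ deadline has a strictly smaller delay unless the two distributions coincide.

It remains to list the $(p,T)$ deadlines with a given efficiency. Let $\eta_0$ be the efficiency of $X=0$, and let $\eta_1=\min(1,R\mu_2/\lambda)$. By the reduction above and (12), every deadline other than $X=0$ has $\eta>\eta_0$. Only $X=\infty$ can have $\eta=1$. Also, (8) and $k\ge b$ give
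$$0<R\mu_2-\lambda\eta\le\hat\mu-\lambda.$$
Thus, a choice of distribution exists only for $\eta_0<\eta<\eta_1$, and $\eta$ tends to $R\mu_2/\lambda$ at the boundary of stability.

By continuity and strict monotonicity, each $\eta\in(\eta_0,\eta_1)$ is attained by exactly one fixed deadline $T_\eta\in(0,\infty)$. No $(p,T)$ deadline with $T<T_\eta$ attains it. For each $T\in[T_\eta,\infty]$, exactly one $p=p(T)$ does. The function $p(T)$ is continuous, with $p(T_\eta)=1$ and $p(T)<1$ for $T>T_\eta$. Hence the delay $D_\eta(T)$ of the $(p(T),T)$ deadline attains its minimum on $[T_\eta,\infty]$. This proves the following result.

**Theorem 2.** *For each $\eta\in(\eta_0,\eta_1)$, the mean delay has a minimum over all stable deadlines of efficiency $\eta$. Every minimizer is a $(p,T)$ deadline.*

### B. Effect of Randomization

Increasing $T$ at constant efficiency makes the pauses rarer and longer. We now find the sign of $D_\eta'(T)$ for finite $T$. Put $m=E[\xi]$, $\Lambda=E[e^{-y\xi}]$, $t=yT$, and
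$$\omega_0=\frac{1-\Lambda}{ym},\qquad\omega_1=\frac{\Lambda-e^{-t}}{y(T-m)}. \tag{15}$$
These are weighted averages of $e^{-yx}$ over $[0,\xi]$ and $[\xi,T]$, respectively.

By (12) and (13), $D_\eta'(T)$ has the sign of
$$(A+T)(1/g-\Lambda)-(A+m)(1/g-e^{-t}).$$
Writing $1/g=1+yB$ and using (15), we see that this expression equals $y(T-m)\Gamma/I$, where
$$\Gamma=IB-\omega_1IA+Im(\omega_0-\omega_1). \tag{16}$$

To compute $IA$ and $IB$, we introduce
$$\delta=a+b-k,\quad\theta=\frac{\gamma}{\mu_1-\lambda\gamma}=\frac{1-\gamma}{k},\quad\varepsilon=(1-\gamma)(1+\lambda\theta),\quad\chi=\frac1{1+y\theta}=\frac1{\gamma+\varepsilon}. \tag{17}$$
We have $K(z)-k=(\gamma-z)(\mu_1-\lambda\gamma z)/(\gamma z)$. Dividing $\Phi(z)-\Phi(\gamma)$ by this expression turns (7) into
$$\frac{I}{H(z)}=\mu_2-\lambda Q(z),\qquad Q(z)=z+M(z)\big(\delta+U(z)\big), \tag{18}$$
where
$$M(z)=\frac{\gamma z}{\mu_1-\lambda\gamma z},\qquad U(z)=\frac{S(z)-S(\gamma)}{\lambda(z-\gamma)}.$$

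For any function $F$, write $\Delta F=(F(1)-F(\gamma))/(1-\gamma)$. Then (18) gives $IA=Q'(1)$ and $IB=\Delta Q$. Direct calculation shows that
$$M(1)=\theta,\qquad M(\gamma)=\gamma\chi\theta,\qquad M'(1)=\varepsilon/k,\qquad\Delta M=\chi\varepsilon/k.$$
Substituting into (16), we obtain
$$\Gamma=1-\omega_1+\frac{\varepsilon}{k}\big(\delta+U(1)\big)(\chi-\omega_1)+\theta\big(\gamma\chi\,\Delta U-\omega_1U'(1)\big)+Im(\omega_0-\omega_1). \tag{19}$$
Since $S(\gamma)=\Lambda S(1)$ and $S'(1)=\lambda mS(1)$, we also have
$$U(1)=S(1)m\omega_0,\qquad\theta U'(1)=\frac{U(1)}{k}\left(\frac1{\omega_0}-1\right). \tag{20}$$

### C. A Lower Bound on $\Gamma$

Let $h(u)=(1-e^{-u})/u$, which is decreasing. The average of $e^{-yx}$ over $[\xi,T]$ is at most its average $h(t)$ over $[0,T]$. Moreover, $1/h(t)=t/2+(t/2)\coth(t/2)$. Hence
$$\omega_1\le h(t),\qquad\frac1{\omega_1}\ge1+\frac t2. \tag{21}$$
We also need the inequality
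$$\frac1{\omega_1}-\frac1{\omega_0}\ge\frac t3. \tag{22}$$

To prove it, rescale time so that $T=1$, $y=t$, and $\xi$ has density proportional to $e^{-cx}$ on $[0,1]$. The integral formula for a second divided difference gives
$$1-x+xe^{-t}-e^{-tx}=t^2x(1-x)\iint_{u,v\ge0,\ u+v\le1}e^{-t(xu+v)}\,du\,dv.$$
The map $(u,v)\mapsto(1-v,1-u)$ sends this triangle to the other half of the unit square and decreases the integrand. The double integral is therefore at least $h(tx)h(t)/2$. It follows that
$$\omega_0-\omega_1=\frac{E[1-\xi+\xi e^{-t}-e^{-t\xi}]}{tm(1-m)}\ge\frac{t\,h(t)\,E[\xi(1-\xi)h(t\xi)]}{2m(1-m)}.$$
Both $1-x$ and $h(tx)$ decrease, and $\omega_0=E[\xi h(t\xi)]/m$. Chebyshev's association inequality for the size-biased distribution of $\xi$ gives
$$E[\xi(1-\xi)h(t\xi)]\ge\omega_0E[\xi(1-\xi)].$$
Finally, $3E[\xi(1-\xi)]-2m(1-m)$ is a positive multiple of
$$\int_0^1\!\!\int_0^1\big[3x(1-x)-2x(1-x')\big]e^{-c(x+x')}dx\,dx'=2e^{-c}\int_0^1\Big(\frac{w^2}2-\frac{2w^3}3\Big)\cosh\big(c(1-w)\big)\,dw,$$
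where we integrate along the lines $x+x'=w$ and $x+x'=2-w$. The polynomial in $w$ has integral zero and changes sign once, from positive to negative. The hyperbolic cosine decreases in $w$, so the integral is nonnegative. Together with (21), these bounds give $\omega_0-\omega_1\ge t\omega_0\omega_1/3$, which is (22).

We return to (19). The definition of $U$ gives
$$U(z)=\int_0^Te^{-\lambda(1-z)v}\nu(v)\,dv,\qquad\nu(v)=\int_v^T\sigma(x)e^{-y(x-v)}\,dx\ge0. \tag{23}$$
Thus
$$\Delta U=\lambda\int_0^Tv\,h(yv)\,\nu(v)\,dv\ge h(t)U'(1)\ge\omega_1U'(1).$$
We insert this bound in (19), and use (20) and $1-\gamma\chi=\varepsilon\chi$. The last term of (19) is positive by (22), and we drop it. With $\alpha=a/k$ and $\beta=b/k\le1$, we obtain
$$\frac{\Gamma}{\omega_1\chi}\ge\Big(\frac1{\omega_1}-1\Big)\big(\gamma+\varepsilon(\alpha+\beta)\big)-y\theta\varepsilon(\alpha+\beta-1)+\frac{\varepsilon U(1)}k\Big(\frac1{\omega_1}-\frac1{\omega_0}-y\theta\Big).$$
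Put $r=T/\theta$, so that $y\theta=t/r$. By (21) and (22),
$$\frac{\Gamma}{\omega_1\chi t}\ge\frac\varepsilon r\left[1-(\alpha+\beta)\Big(1-\frac r2\Big)\right]+\left[\frac\gamma2-\frac{\varepsilon U(1)}{kr}\Big(1-\frac r3\Big)\right]. \tag{24}$$

### D. Long Deadlines

Both brackets in (24) are positive when $r\ge3$. To make this condition explicit, observe from (17) that
$$1=(1-\gamma)+\gamma=k\theta+\frac{\mu_1\theta}{1+\lambda\theta}\ge b\theta+\frac{\mu_1\theta}{1+\lambda\theta}.$$
Solving this inequality gives $3\theta\le\bar T$, where
$$\bar T=\frac{6}{\mu_1-\lambda+b+\sqrt{(\mu_1-\lambda+b)^2+4\lambda b}}. \tag{25}$$
Hence $D_\eta(T)$ strictly increases for $T\ge\max(T_\eta,\bar T)$. With Theorem 2, this gives the next result.

**Theorem 3.** *Let $\eta\in(\eta_0,\eta_1)$. If $T_\eta\ge\bar T$, the fixed deadline $T_\eta$ is the unique optimum. Otherwise, every optimum has $T_\eta\le T\le\bar T$.*

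### E. $\mu_1\ge\mu_2$

We show that both brackets in (24) are now positive for $r<3$ as well. Stability implies $\lambda<\mu_1$, so
$$\varepsilon=\frac{(1-\gamma)\mu_1}{\mu_1-\lambda\gamma}<1.$$
Let $b'=b(1+\lambda\theta)=b+\beta y$. Then $b'\le b+y$ and $b'T=\beta\varepsilon r\le\beta r$. Since $X\le T$, we have $b'\Psi(b+y)\le1-e^{-b'T}$. The equation $\Phi(\gamma)=0$ therefore gives
$$(k-b)(\mu_2-\lambda\gamma)=a(\mu_1-\lambda\gamma)\big(1-b'\Psi(b+y)\big)\ge a(\mu_1-\lambda\gamma)e^{-\beta r}.$$
The left side is at most $(k-b)(\mu_1-\lambda\gamma)$. It follows that
$$\alpha\le(1-\beta)e^{\beta r}. \tag{26}$$

The first bracket is clearly positive for $r\ge2$. For $r<2$, (26) and the convexity bound $e^{\beta r}-1\le\beta(e^r-1)$ give
$$\alpha+\beta\le1+(1-\beta)(e^{\beta r}-1)\le1+\frac{e^r-1}4<\sum_{n\ge0}\Big(\frac r2\Big)^n=\frac1{1-r/2}.$$
Thus it is positive in this case too.

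For the second bracket, (20) gives $U(1)\le\int x\sigma(x)\,dx\le ab\mu_1T^2/2$. By (17), $ab\mu_1T^2/k=\alpha\beta\gamma\varepsilon r^2$. Hence, for $r<3$,
$$\frac{\varepsilon U(1)}{kr}\Big(1-\frac r3\Big)\le\frac\gamma2(1-\beta)re^{\beta r}\Big(1-\frac r3\Big)\le\frac\gamma2e^{r-1}\Big(1-\frac r3\Big)\le\frac\gamma2\cdot\frac e3<\frac\gamma2.$$
Here we used (26), and then $xe^{-x}\le1/e$ with $x=(1-\beta)r$ and with $x=3-r$. So $\Gamma>0$ throughout, and $D_\eta$ strictly increases on all of $[T_\eta,\infty]$.

### F. $\mu_1<\mu_2$

Let $T\to0$ in (19). Uniformly in $p$, the quantities $\gamma$, $k$, $I$ and those in (17) converge to their values for $X=0$. Also $\omega_0,\omega_1\to1$ and $m\to0$, while $U(1)$, $U'(1)$ and $\Delta U$ tend to zero by (23). Therefore
$$\Gamma\to-\varepsilon(1-\chi)\delta/k.$$
For $X=0$ we have $S=0$, and $\Phi(\gamma)=0$ gives
$$\delta=\frac{a(\mu_2-\mu_1)}{\mu_2-\lambda\gamma}>0.$$
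Hence there is $T_0>0$ such that $\Gamma<0$ for all $0<T<T_0$ and $0<p\le1$.

When $T_\eta<T_0$, the function $D_\eta$ strictly decreases on $[T_\eta,T_0]$. Every optimum then has $T\ge T_0$, and so $p<1$. Its efficiency is at least that of the $(p,T_0)$ deadline, which forces $p\to0$ as $\eta\downarrow\eta_0$. Combining Sections IV-D to IV-F, we reach the main result.

**Theorem 4.** *A fixed deadline is optimal at every $\eta\in(\eta_0,\eta_1)$ if and only if $\mu_1\ge\mu_2$. More precisely:*

1. *If $\mu_1\ge\mu_2$, the fixed deadline $T_\eta$ is the unique optimum.*
2. *If $\mu_1<\mu_2$, there is $T_0>0$, independent of $\eta$, such that whenever $T_\eta<T_0$, every optimum has $0<p<1$ and $T_0\le T\le\bar T$. As $\eta\downarrow\eta_0$, the optimal $p$ tends to zero.*

Thus, a terminal with faster Wi-Fi should obtain a small gain in efficiency by pausing rarely, while keeping its nonzero deadline above $T_0$.

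## V. Performance Evaluations

The numerical values below are rounded evaluations of (8), (11) and (25). No proof depends on them.

### A. $\mu_1=\mu_2=\mu$

We first take the pedestrian scenario of [3], with $a=0.016\,\mathrm{s}^{-1}$, $b=0.007\,\mathrm{s}^{-1}$, $\lambda=0.1$ files/s and $\mu=0.564$ files/s. By Theorem 4, the fixed deadline is optimal. At the efficiencies below, it saves about 9% to 13% of the delay.

| $\eta$ | Exponential: mean deadline (s) | Exponential: $D$ (s) | Optimal: $T_\eta$ (s) | Optimal: $D$ (s) |
|---|---|---|---|---|
| 0.5 | 165 | 44.4 | 140 | 39.2 |
| 0.7 | 479 | 106 | 257 | 92.2 |
| 0.9 | 2060 | 194 | 457 | 176 |

The saving can be much larger under heavy load. For $n\ge2$, take
$$a=b=1,\qquad\lambda=n^3,\qquad\mu=n^3+n^2,\qquad\eta=(\mu/2-1)/\lambda.$$
Here $\eta_0=R=1/2$ and $\eta_0<\eta<\eta_1$. By continuity, this efficiency is attained by an exponential deadline as well as by a fixed one. For either deadline, (8) gives $\hat\mu-\lambda=k$. The equations $K(\gamma)=k$ and $\Phi(\gamma)=0$ become
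$$k=\frac{y(n^2+y)}{n^3-y},\qquad(2-k)(n^2+y)=\mu\Psi(1+y).$$
Thus $1\le k\le2$. As $n\to\infty$, the first equation gives $y\sim kn$, and (3) gives $E[V]\sim2/n$. The second equation then yields
$$(k-1)^2=E[e^{-(1+y)X}]+o(1).$$

For the fixed deadline, the right side is $e^{-2k}+o(1)$. Hence $k$ tends to the root $k_*=1.278\ldots$ of $k-1=e^{-k}$. Since $E[V^2]\sim4/n^2$, (11) gives $D\sim n/(2k_*)$.

For the exponential deadline, the right side is $1/(1+2k)+o(1)$, so $k\to3/2$. Since $E[V^2]\sim8/n^2$, (11) gives $D\sim n$.

Along this sequence, the ratio of the exponential deadline's delay to the optimal delay therefore tends to $2k_*>2.55$.

### B. $\mu_1\ne\mu_2$

Ref. [3] also considers $\mu_2=1.28$ files/s, with $\mu_1=10$ or $\mu_1=0.6$ files/s. In the first case, every fixed deadline is optimal for its efficiency. In the second case, short fixed deadlines are not optimal. However, $\bar T\approx5.9$ s for the pedestrian, so every fixed deadline of at least 6 s is optimal.

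For an example of the gain from randomization, take $a=9$, $b=1$, $\lambda=100$, $\mu_1=86$ and $\mu_2=270$. The fixed deadline $0.04$ gives $\eta\approx0.2578$ and $D\approx2.55$. The deadline with $T=0.12$ and $p\approx0.3385$ has the same efficiency and $D\approx2.51$.

## VI. Conclusion

In this paper, we optimize the deadline distribution in the delayed offloading model of [3]. Among i.i.d. deadlines that ignore the queue, an optimal terminal needs only one coin toss and one fixed timer. The coin is unnecessary at every efficiency exactly when the cellular network is at least as fast as Wi-Fi. It is also unnecessary whenever the required fixed deadline is at least $\bar T$. In the remaining case, the optimum is found by minimizing the explicit function $D_\eta$ over $[T_\eta,\bar T]$, and we have not proved that this minimizer is unique.
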